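\documentclass[11pt,a4paper,reqno]{amsart}
\usepackage{times,amsmath,amssymb,amsthm,dsfont}
\usepackage[a4paper,left=2.0cm,right=2.0cm,top=2.5cm,bottom=2.5cm]{geometry}
\usepackage[hidelinks]{hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{defn}{Definition}
\newtheorem{rem}{Remark}
\numberwithin{equation}{section}
\allowdisplaybreaks

\newcommand{\R}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\calR}{\mathcal{R}}
\newcommand{\calY}{\mathcal{Y}}
\newcommand{\calE}{\mathcal{E}}
\newcommand{\calO}{\mathcal{O}}
\newcommand{\one}{\mathds{1}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\pr}{\mathsf{p}}

\title{Stabilization of waves with one-sided input constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We study saturated output feedback for the wave equation when the force can deviate from its equilibrium value, by any amount, in only one direction at each point. For a string with fixed ends, the closed loop is exponentially stable for every control region of positive measure. In smooth convex domains of dimension $d\ge2$ it never is, even with actuation everywhere, and for generic finite-energy data no admissible square-integrable control attains a prescribed decay rate. For the Klein--Gordon equation on a closed real-analytic surface, exponential stability holds if and only if the system is exactly observable and the geodesic flow is periodic. On the round sphere $S^d$, $d\ge2$, with nonnegative forces acting everywhere, it holds if and only if $d\not\equiv1\pmod 4$. The negative results follow from a construction of free waves: for $d\ge2$ and in the absence of perfect imaging, their velocity can follow any prescribed sign pattern up to an arbitrarily small fraction of the energy.
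\end{abstract}

\maketitle

\section{Introduction}
\noindent Colocated feedback is the standard way of removing energy from a conservative system. For the wave equation with a force acting on a subregion, its performance is determined by the rays of geometric optics. The energy decays exponentially under the geometric control condition (GCC), which asks that all rays meet the control region within a fixed time \cite{BLP}.

Preuster, Gernandt and Schaller \cite{PGS} adapt this feedback to input constraints. For a maximal monotone control system $\dot x=-M(x)+Bu$, a closed convex set $F$ of admissible inputs and a controlled equilibrium $(x^\star,u^\star)$, they use
\begin{equation}\label{eq:feedback}
 u=P_F\big(u^\star-B^*(x-x^\star)\big).
\end{equation}
They prove asymptotic stability under a detectability-type condition, provided that $u^\star\in\operatorname{int}F$. One of their examples is the wave equation on a dogbone-shaped domain satisfying the GCC.

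Here we ask what takes the place of the GCC when $u^\star$ \emph{saturates} the constraint. This happens for bang-bang equilibria, and for actuators that can push but cannot pull. In the latter case, with $u^\star=0$, the closed loop is
\begin{equation*}
 w_{tt}-\Delta w=\one_{\Omega_c}\max(-w_t,0).
\end{equation*}
Every eigenmode is damped during half of each period, so one might expect the GCC to remain sufficient. We find that in dimension $d\ge2$ a different optical property is necessary, namely \emph{perfect imaging}: a set of positive measure of the rays leaving a point must meet again in a single point.

Damping that acts for only one sign of the velocity is known to give convergence to rest, see \cite{H85,H01} and the references therein. Decay rates for bounded two-sided feedback are studied in \cite{MV,VM,Marx}. Slow decay in that setting comes from the bound on the amplitude, whereas our feedback is unbounded and positively homogeneous. The closest work on open-loop control is that of Pighin and Zuazua \cite{PZ}. Under the GCC, they join states on sufficiently smooth trajectories by nonnegative controls in large time. Abstract duality for conic constraints is developed in \cite{PTZ}. These works do not decide whether one-sided forces give exponential decay or exact controllability in the energy space.

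Our main result, Theorem~\ref{thm:main}, states that for $d\ge2$, in the absence of perfect imaging, the velocity of a free wave can follow \emph{any} measurable sign pattern on a bounded time interval, up to an arbitrarily small fraction of its energy. No one-sided actuator can extract a fixed share of the energy from all such waves. The consequences are as follows.
\begin{itemize}
\item In smooth convex domains and convex polytopes of dimension $d\ge2$, and in the dogbone of \cite{PGS}, exponential stability and null controllability fail for every control region. On an interval, both hold for every control region of positive measure.
\item On a closed real-analytic manifold of dimension $d\ge2$, where we add a mass term, exponential stability forces the geodesic flow to be periodic. Within this class we obtain a necessary and sufficient condition for surfaces with arbitrary control region, and in all dimensions $d\ge2$ for nonnegative forces acting everywhere.
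\end{itemize}

The proof adds up random superpositions of Gaussian beams, so that the velocity at each point performs a random walk. A Besicovitch-type compression of the rays stops the walk wherever it takes the wrong sign. Tubes that overlap in one place and separate in another are familiar from Fefferman's work on the ball multiplier \cite{Fef}. Our compression lemma is also an analogue, for densities, of Falconer's theorem on prescribed projections \cite{Fal}; see \cite{CMT,CFMMT} for nonlinear versions of that theorem.

Section~\ref{sec:basics} collects the facts on rays and Gaussian beams that we need. In Section~\ref{sec:main} we reduce stabilization to a one-sided observability inequality, prove the main result and verify its hypothesis. Section~\ref{sec:ex} treats the string, Euclidean domains and closed manifolds.

\section{Notations and preliminaries}\label{sec:basics}
\noindent We consider two settings. Either $\Omega\subset\R^d$ is a bounded domain and $L=-\Delta$ with Dirichlet boundary conditions, or $\Omega$ is a closed connected smooth Riemannian manifold of dimension $d$ and $L=1-\Delta$. On the real Hilbert space $X=D(L^{1/2})\times L^2(\Omega)$ with the energy norm, the operator
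\[
 A=\begin{bmatrix}0&1\\-L&0\end{bmatrix}
\]
is skew-adjoint with compact resolvent. For $p\in X$, let $v_p(t)$ be the velocity component of $e^{tA}p$, so that $\|v_p(t)\|_{L^2(\Omega)}\le\|p\|$. We write $a^\pm=\max(\pm a,0)$ and $Q=(0,T)\times\Omega$. Points of $Q$ are denoted by $z=(t,q)$.

For $\rho=(q,\theta)$ in the unit tangent bundle $S\Omega$, the \emph{ray} $\gamma_\rho$ is the geodesic or billiard trajectory with initial condition $\rho$. It is \emph{regular} on $[0,T]$ if its endpoints lie in $\Omega$ and it has finitely many reflections, all of them transversal and at points near which $\Omega$ is a smooth domain. Regularity is an open condition.

Let $\calR\subset S\Omega$ be a small coordinate cube of regular rays, with Lebesgue measure $\mathrm d\rho$. Away from reflection times, $(t,\rho)\mapsto(t,\gamma_\rho(t),\dot\gamma_\rho(t))$ is a diffeomorphism onto its image. Hence $\pi(t,\rho)=(t,\gamma_\rho(t))$ pushes every integrable density $g(t,\rho)$ forward to a density $\pi_*g\in L^1(Q)$. For $g\ge0$, the conditional measure on the rays through $z$ is absolutely continuous with respect to the direction at $z$.

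For a probability density $k$ on $T_q\Omega$ and $r>0$, let $k^r=r^{-d}k(r^{-1}\exp_q^{-1}(\cdot))$ on a ball of fixed small radius around $q$, and $k^r=0$ elsewhere. If $k_{t,\rho}$ is a measurable family of probability densities on $T_{\gamma_\rho(t)}\Omega$, then
\begin{equation}\label{eq:approxid}
 \int_\calR g(t,\rho)\,k^r_{t,\rho}(q)\dd\rho\longrightarrow\pi_*g\quad\text{in }L^1(Q)\text{ as }r\to0.
\end{equation}
Indeed, if $k_{t,\rho}$ is constant in a chart, the left-hand side is a mollification of $\pi_*g$, up to $o(1)$. The general case follows by approximation with simple $L^1$-valued functions.

We use the classical Gaussian beam construction \cite{Ral,MZ} in the following form. There are data $p_{\rho,h}$, $\rho\in\calR$, $0<h<1$, which are bounded in the complexification of $X$ and continuous in $\rho$, such that
\begin{equation}\label{eq:beam}
 p_{\rho,h}\rightharpoonup0,\qquad
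 \big\||v_{\rho,h}(t)|^2-k_{t,\rho}^{\sqrt h}\big\|_{L^1(\Omega)}\to0\qquad\text{as }h\to0
\end{equation}
at all times $t\in[0,T]$ other than the reflection times of $\gamma_\rho$. Here $v_{\rho,h}$ is the velocity of the exact solution with data $p_{\rho,h}$, and $k_{t,\rho}$ is a nondegenerate centered Gaussian density depending continuously on $(t,\rho)$. Its mass does not depend on $t$, by conservation and equipartition of energy, and is normalized to one.

\section{One-sided stabilization of the wave equation}\label{sec:main}
\noindent Let $\Omega_c\subset\Omega$ have positive measure, and set $U=L^2(\Omega_c)$ and $Bu=(0,\one_{\Omega_c}u)$. Then
\begin{equation}\label{eq:sys}
 \dot x=Ax+Bu,\qquad x(0)=x_0,
\end{equation}
with output $B^*x$, is a maximal monotone control system in the sense of \cite{PGS}.

\medskip
\textbf{Problem formulation.} Let $(x^\star,u^\star)$ be a controlled equilibrium, let $\sigma:\Omega_c\to\{-1,1\}$ be measurable, and put
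\[
 F=u^\star+K,\qquad K=\{u\in U:\sigma u\ge0\text{ a.e.}\}.
\]
By translation we assume $(x^\star,u^\star)=(0,0)$, so that \eqref{eq:feedback} reads $u=P_K(-B^*x)=\sigma(\sigma B^*x)^-$. We ask when the closed loop is \emph{exponentially stable}, that is, when there are $C,c>0$ with $\|x(t)\|\le Ce^{-ct}\|x_0\|$ for all $x_0\in X$ and $t\ge0$.

\subsection{One-sided observability}
\noindent The part of a free wave that is visible to the feedback is measured by
\[
 \calO_T(p)=\|P_K(-B^*e^{\cdot A}p)\|_{L^2(0,T;U)}=\|(\sigma v_p)^-\|_{L^2((0,T)\times\Omega_c)}.
\]
We call \eqref{eq:sys} \emph{one-sidedly observable} if there are $C,T>0$ with $\|p\|\le C\calO_T(p)$ for all $p\in X$. Ordinary \emph{exact observability} is the same inequality with $v_p$ in place of $(\sigma v_p)^-$. The compactness--uniqueness argument of \cite{BLP} has the following one-sided version.

\begin{lem}\label{lem:compact}
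Suppose that $\|p\|\le C\calO_T(p)+\|\mathcal Kp\|$ for all $p\in X$, with a compact linear operator $\mathcal K$. Then \eqref{eq:sys} is one-sidedly observable.
\end{lem}
\begin{proof}
Otherwise there are unit vectors $p_n\rightharpoonup p$ with $\calO_n(p_n)\to0$. The assumption gives $p\ne0$. Each $\calO_{T'}$ is convex and continuous, so $\calO_{T'}(p)=0$ for all $T'$. Thus $\sigma w$ is nondecreasing in time on $\Omega_c$, where $w$ is the displacement of $e^{tA}p$. By almost periodicity, $e^{t_nA}p\to p$ for some $t_n\to\infty$. Hence $w$ is constant in time on $\Omega_c$, and $v_p=0$ there. Time averages against $e^{-i\lambda t}$ show that every eigencomponent of $v_p$ vanishes on $\Omega_c$. Nonzero eigenfunctions of $L$ vanish only on null sets, so $p=0$, a contradiction.
\end{proof}

The next statement combines Haraux's comparison argument \cite{H89} with convex duality, cf.~\cite{PTZ}. It shows that when \eqref{eq:feedback} fails to stabilize exponentially, other controllers fail as well.

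\begin{prop}\label{prop:equiv}
The following are equivalent:
\begin{itemize}
\item[(i)] the system \eqref{eq:sys} is one-sidedly observable;
\item[(ii)] the closed loop is exponentially stable;
\item[(iii)] every $x_0\in X$ can be steered to $0$ in finite time by an $L^2$ control with values in $K$.
\end{itemize}
Suppose that they fail, and let $r(t)>0$ tend to zero as $t\to\infty$. Then the set of $x_0$ for which some $u\in L^2(0,\infty;U)$ with values in $K$ achieves $\|x(t)\|=O(r(t))$ is meagre in $X$.
\end{prop}
\begin{proof}
Since $\langle P_Ky,y\rangle=\|P_Ky\|^2$, the closed loop satisfies
\begin{equation}\label{eq:energy}
 \|x_0\|^2-\|x(T)\|^2=2\|u\|_{L^2(0,T;U)}^2.
\end{equation}
Duhamel's formula and the nonexpansivity of $P_K$ give $\calO_T(x_0)\le(1+T)\|u\|_{L^2(0,T;U)}$. Thus (i) implies a uniform contraction in time $T$, and hence (ii). The states that can be steered to $0$ in time $T$ by admissible controls of norm at most $n$ form a closed convex set with support function $n\calO_T$. Therefore (i) also implies (iii).

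Now let (i) fail. For every admissible control,
\[
 \langle x_0,p\rangle=\langle x(T),e^{TA}p\rangle+\int_0^T\langle u,-B^*e^{tA}p\rangle\dd t
 \le\|x(T)\|\|p\|+\|u\|_{L^2}\calO_T(p).
\]
The set in the last assertion is thus contained in the union of the closed sets
\[
 X_n=\{x_0:\langle x_0,p\rangle\le nr(T)\|p\|+n\calO_T(p)\text{ for all }p\in X,\ T\ge n\}.
\]
If $X_n$ contained a ball of radius $2\delta$ around $x_1$, then $\delta\|p\|\le n\calO_T(p)+|\langle x_1,p\rangle|$ for large $T$, and Lemma~\ref{lem:compact} would give (i). So each $X_n$ is nowhere dense. By Baire's theorem and \eqref{eq:energy}, both (ii) and (iii) fail.
\end{proof}

\begin{rem}
The last assertion also covers every closed convex $F$ with $u^\star\in F\subset u^\star+K$, for instance a pointwise box with a bang-bang input $u^\star$. For such $F$, firm nonexpansivity of $P_F$ shows that the feedback \eqref{eq:feedback} satisfies $u-u^\star\in L^2(0,\infty;U)$.
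\end{rem}

\subsection{Main result: Waves with prescribed signs}
\noindent In this subsection $d\ge2$. The only geometric hypothesis is the following.

\begin{defn}\label{def:nonimaging}
A nonempty open set $\calR\subset S\Omega$ of rays that are regular on $[0,T]$ is \emph{non-imaging} if, for almost every $z\in Q$ and every $z'\in Q\setminus\{z\}$, the rays of $\calR$ through both $z$ and $z'$ have a null set of directions at $z$. If such a set exists, we call $\Omega$ \emph{non-imaging up to time $T$}.
\end{defn}

We fix such a set $\calR$. The property passes to open subsets, so we may shrink $\calR$ freely.

The plan is to add $N$ random waves of comparable energy. Where their partial sum has just taken the wrong sign, we concentrate all later waves on a tiny set, on which a new random walk starts. Elsewhere the old walk continues. A centered walk needs infinite mean time to become negative, so restarts are rare. There is one complication: concentrating a bundle of rays at one time may also concentrate it at finitely many other times. We first describe which times are tied in this way.

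\begin{lem}\label{lem:chains}
There is an integer $\bar m$ such that, for every $\eta>0$, we can shrink $\calR$ to a cube in coordinates $\rho_1,\dots,\rho_{2d-1}$ for which the following holds. There is a finite union $J$ of disjoint compact intervals, and on each component of $J\times\overline\calR$ there are smooth functions $t_1(s,\rho),\dots,t_m(s,\rho)$ with $\partial_st_j>0$. The number $m\ge1$ may depend on the component, and there are $\bar m$ functions in total. Moreover:
\begin{itemize}
\item[(i)] Their ranges lie in pairwise disjoint compact subintervals of $(0,T)$ that contain no reflection times of rays in $\overline\calR$.
\item[(ii)] There is a set $I\subset(0,T)$ with $|I|>T-\eta$ such that, for each $\rho\in\calR$, every $t\in I$ has the form $t_j(s,\rho)$.
\item[(iii)] At $t=t_j(s,\rho)$, the vectors $V_i=\partial_{\rho_i}\gamma_\rho(t)$, $1\le i\le d$, form a basis. In this basis, the first coordinate of $\partial_{\rho_{d+1}}\gamma_\rho(t)$ equals $s$.
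\end{itemize}
\end{lem}
\begin{proof}
Fix $\rho^0\in\calR$ and a parallel orthonormal normal frame along its ray, reflected together with the ray. Let $Y,Z$ be the matrices of normal Jacobi fields with $Y(0)=Z'(0)=\mathrm{Id}$ and $Y'(0)=Z(0)=0$. Choose coordinates whose coordinate vectors at $\rho^0$ correspond, in this order, to the columns of $Y$, to $\dot\gamma_{\rho^0}$, and to the columns of $Z$. Wherever $V_1,\dots,V_d$ are independent, let $\vartheta(t,\rho)$ be the first coordinate of $\partial_{\rho_{d+1}}\gamma_\rho(t)$. Then $\vartheta(\cdot,\rho^0)=(Y^{-1}Z)_{11}$. The Wronskian identities $Y^\top Y'=Y'^\top Y$ and $Y^\top Z'-Y'^\top Z=\mathrm{Id}$ persist through reflections. They give
\[
 (Y^{-1}Z)'=Y^{-1}Y^{-\top},\qquad\text{so that}\qquad\partial_t\vartheta(t,\rho^0)>0.
\]
The reflection times and the zeros of $\det Y$, which are focal times, are finite in number. On each complementary interval, $\vartheta(\cdot,\rho^0)$ is a diffeomorphism onto an open interval. Remove the endpoints of these images from their union. Over each of the finitely many remaining components, $\vartheta(\cdot,\rho^0)$ has a fixed number of inverse branches. Let $J$ consist of one sufficiently large compact subinterval of each component. The implicit function theorem extends the branches to all $\rho$ near $\rho^0$, and (i)--(iii) follow.
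\end{proof}

An element $y=(s,\rho)$ of $\calY=J\times\calR$ is called a \emph{chain}, and $z_j(y)=\pi(t_j(y),\rho)$ are its \emph{points}. The products of the intervals in (i) with $\Omega$ are called \emph{slabs}. We regard $m$ as a locally constant function on $\calY$ and on the union of the slabs.

For $g\in L^1(\calY)$, define $\hat g_j(t_j(s,\rho),\rho)=g(s,\rho)$, extend $\hat g_j$ by zero, and put
\[
 R_jg=\pi_*\hat g_j,\qquad \hat g=\textstyle\sum_j\hat g_j,\qquad Rg=\pi_*\hat g=\sum_jR_jg .
\]
The operators $R_j,R:L^1(\calY)\to L^1(Q)$ are positive and bounded, and $R_j((\varphi\circ z_j)g)=\varphi R_jg$ for bounded $\varphi$. A \emph{density} will mean a probability density $f$ on $\calR$, also viewed as a function on $\calY$. It satisfies $\|Rf\|_1\le T$, and $Rf=\pi_*f$ on $Q'=I\times\Omega$.

The compression is built from a planar Besicovitch set, in a sawtooth form similar to that of \cite{Saw}.

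\begin{lem}\label{lem:planar}
Let $H\subset J$ be an interval of positive length. For each $n\ge1$ there is a piecewise affine $\Psi:[0,1)\to\R$ such that the image $\mu_s$ of Lebesgue measure under $\xi\mapsto s\xi-\Psi(\xi)$ has the following properties, with constants independent of $n$.
\begin{itemize}
\item[(i)] For $s\in H$, it is carried by at most $2^n$ intervals of total length at most $C/n$.
\item[(ii)] For $\delta>0$, we have $\int_{\{s\in J:\operatorname{dist}(s,H)\ge\delta\}}\|\mu_s\|_{L^2(\R)}^2\dd s\le C_\delta$.
\end{itemize}
\end{lem}
\begin{proof}
An affine change of $s$ reduces the claim to $H=[0,1]$. With $\{\cdot\}$ denoting the fractional part, set
\[
 \Psi(\xi)=\frac1n\sum_{i=1}^n2^{-i}\{2^i\xi\}.
\]
For $s\in H$, choose $0\le k\le n$ with $|s-k/n|\le1/n$. On a dyadic interval of length $2^{-k}$, the first $k$ terms of $\Psi$ have total slope $k/n$, and the others sum to a number in $[0,2^{-k}/n]$. Hence $s\xi-\Psi(\xi)$ varies there by at most $2^{1-k}/n$. This proves (i).

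For (ii), split $[0,1)$ into dyadic intervals of length $2^{-n}$, on which $\Psi'=1$, and expand $\|\mu_s\|_2^2$ accordingly. The diagonal terms sum to $1/|s-1|\le1/\delta$. By a change of variables, the integral in $s$ of the other terms is at most
\[
 2\iint\frac{\mathrm d\xi\dd\xi'}{\xi'-\xi},
\]
taken over those $\xi<\xi'$ in different intervals for which the difference quotient of $\Psi$ lies outside $(-\delta,1+\delta)$. Let $i\le n$ be the least index such that $(\xi,\xi']$ meets $2^{-i}\mathbb Z$. Then
\[
 -2^{1-i}/n\le\Psi(\xi')-\Psi(\xi)\le\xi'-\xi .
\]
Thus only pairs with $\xi'-\xi\le h_i:=2^{1-i}/(n\delta)$ occur. Those that enclose a given point of $2^{-i}\mathbb Z$ contribute at most $h_i$ to the double integral. The total is at most $2\sum_{i=1}^n2^ih_i=4/\delta$.
\end{proof}

We can now concentrate the energy on a prescribed set of chains without changing its distribution elsewhere.

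\begin{lem}\label{lem:compress}
Let $f$ be a density, $G\subset\calY$ a measurable set, $\calE$ a finite family of measurable subsets of $\calY$, and $\varepsilon>0$. There is a density $\tilde f$ such that, for all $E\in\calE$,
\begin{equation}\label{eq:compress}
 \Big|\int_E(\tilde f-f)\Big|<\varepsilon,\qquad
 \|R(\one_{E\setminus G}(\tilde f-f))\|_1<\varepsilon,\qquad
 \Big\|\sqrt{R(\one_G\tilde f)}\Big\|_1<\varepsilon .
\end{equation}
\end{lem}
\begin{proof}
\emph{Step 1: Boxes.} Let $G=H\times\calR'$ with an interval $H$ and an open cube $\calR'$. We leave $f$ unchanged outside $\calR'$ and in a thin layer of small mass along $\partial\calR'$. After normalizing the remainder, we may assume that $f$ has compact support in $\calR'$.

Take $\Psi$ from Lemma~\ref{lem:planar}, and let $\xi,\xi_2,\dots,\xi_d$ be independent and uniform on $[0,1)$. Let $\beta$ be the law of
\[
 (-\Psi(\xi),\xi_2,\dots,\xi_d,\xi,0,\dots,0)\in\R^{2d-1},
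\]
convolved with a smooth probability density supported in a ball of radius $2^{-n}/n$. For $t=t_j(s,\rho)$, let $k_{t,\rho}$ now denote the density of the image of $\beta$ under the linear surjection $\partial_\rho\gamma_\rho(t)$. Before the convolution, this image has coordinates
\[
 (s\xi-\Psi(\xi),\ \xi_2+c_2\xi,\ \dots,\ \xi_d+c_d\xi)
\]
in the basis of Lemma~\ref{lem:chains}(iii), with bounded coefficients $c_i$. Given the first coordinate, the others have a conditional density bounded by one. Convolution does not increase $L^2$ norms. Hence, uniformly in $n$,
\begin{equation}\label{eq:gadget}
 \|k_{t,\rho}\|_2\le C\|\mu_s\|_2\quad\text{for }s\notin\overline H,\qquad
 |\operatorname{supp}k_{t,\rho}|\le C/n\quad\text{for }s\in H.
\end{equation}
For small $r>0$, draw $\ell=\lceil\sqrt n\,r^{-d}\rceil$ independent points $\rho^1,\dots,\rho^\ell$ with law $f$, and set
\[
 \tilde f(\rho)=\frac1\ell\sum_{i=1}^\ell r^{-(2d-1)}\beta\Big(\frac{\rho-\rho^i}r\Big).
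\]
This is a density supported in $\calR'$. We claim that the expectations of the three quantities in \eqref{eq:compress} tend to zero if first $r\to0$ and then $n\to\infty$. A suitable realization then proves the assertion.

For any fixed bounded measurable $\chi$ on $\calY$, the variable $\int\chi\tilde f$ has variance $O(1/\ell)$, and $\EE\tilde f\to f$ in $L^1$. Therefore
\begin{equation}\label{eq:weak}
 \EE\Big|\int\chi(\tilde f-f)\Big|\to0\qquad\text{as }r\to0,
\end{equation}
which settles the first quantity.

For fixed $n$, the map $\rho\mapsto\gamma_\rho(t)$, rescaled by $r$ around $\rho^i$, converges smoothly to its linearization. As $\beta$ is smooth and compactly supported, the image of the $i$th bump is $k^r_{t,\rho^i}+o(1)$ in $L^1(\Omega)$, uniformly in $t$ and $\rho^i$. Thus
\begin{equation}\label{eq:linearize}
 R(\chi\tilde f)(t,q)=\frac1\ell\sum_{i=1}^\ell\hat\chi(t,\rho^i)k^r_{t,\rho^i}(q)+o(1)\quad\text{in }L^1(Q),
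\end{equation}
uniformly in the sample, if $\chi$ is continuous or $\chi=\one_G$. Here we have used that the jumps of $\hat\chi$ meet a given bump only during a set of times of measure $O(r)$.

Let $0\le\chi\le1$ be continuous and vanish for $\operatorname{dist}(s,H)<\delta$. By \eqref{eq:approxid}, the expectation of the sum in \eqref{eq:linearize} tends to $R(\chi f)$ in $L^1(Q)$. By independence, \eqref{eq:gadget} and Lemma~\ref{lem:planar}(ii), its variance integrated over $Q$ is at most
\[
 \frac{Cr^{-d}}\ell\iint\hat\chi^2\,\|k_{t,\rho}\|_2^2\,f(\rho)\dd t\dd\rho\le C_\delta n^{-1/2}.
\]
Such functions $\chi$ approximate $\one_{E\setminus G}$ in $L^1(f\dd s\dd\rho)$. By \eqref{eq:weak}, applied to $|\chi-\one_{E\setminus G}|$, the approximation error remains small with respect to $\tilde f$. This settles the second quantity.

For $\chi=\one_G$, the sum in \eqref{eq:linearize} has bounded integral and, by \eqref{eq:gadget}, vanishes outside a set of measure $C\ell r^d/n\le Cn^{-1/2}$. The Cauchy--Schwarz inequality bounds the third quantity by $Cn^{-1/4}+o(1)$.

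\emph{Step 2: General sets.} Suppose that the lemma holds for two disjoint sets $G_1,G_2$. Apply it first to $G_1$, with test sets $E$ and $E\setminus G_2$. Then apply it to the resulting density and $G_2$, with test sets $E$, $E\setminus G_1$ and $G_1$. The second application changes $R(\one_{G_1}\tilde f)$ arbitrarily little in $L^1$, so the lemma holds for $G_1\cup G_2$. It therefore holds for finite disjoint unions of boxes.

For arbitrary $G$, choose such a union $G'$ with $\int_{G\triangle G'}f$ small, and add $G\triangle G'$ to the test sets. Then $\int_{G\triangle G'}\tilde f$ is small as well, and \eqref{eq:compress} for $G$ follows from \eqref{eq:compress} for $G'$ with a smaller tolerance.
\end{proof}

Next we turn a density into a wave. Let $N\ge10$ be large and let $g$ be a standard Gaussian variable. Fix an odd step function $[\,\cdot\,]:\R\to\R$ with a finite set of values $\mathbb A$, such that
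\[
 \mathbb A\subset[-\log N,\log N],\qquad\EE|g-[g]|^2\le N^{-2}.
\]
Put $\pr(a)=\mathbb P([g]=a)$, and use Lemma~\ref{lem:chains} with $\eta=T/N$. Part (iii) of the following lemma is where the non-imaging property matters. It says that, as the ray through a fixed point varies, the values at the other points of its chain are distributed like independent variables.

\begin{lem}\label{lem:gauss}
Let $\sigma:Q\to\{-1,1\}$ be measurable, let $f$ be a density and let $\varepsilon>0$. Let finitely many vectors $x\in X$ and finitely many measurable sets $E$, each within one component of $\calY$, be given. There are $p\in X$ with $\|p\|\ge1/2$ and a measurable $\zeta:Q\to\mathbb A$ such that, for all these $x$ and $E$, all $i$, and all $a,a_j\in\mathbb A$:
\begin{itemize}
\item[(i)] $\|\sigma v_p-\sqrt{Rf}\,\zeta\|_{L^2(Q')}\le2\sqrt T/N$ and $|\langle p,x\rangle|<\varepsilon$;
\item[(ii)] $\big|\int_Q(\one_{\{\zeta=a\}}-\pr(a))R_i(\one_Ef)\big|<\varepsilon$;
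\item[(iii)] $\|R_i(W\one_Ef)\|_1<\varepsilon$, where $W=\prod_{j\ne i}\one_{\{\zeta\circ z_j=a_j\}}-\prod_{j\ne i}\pr(a_j)$.
\end{itemize}
\end{lem}
\begin{proof}
Let $(\psi_n)$ be a real orthonormal basis of $L^2(\calR)$, and let $g_n,g_n'$ be independent standard Gaussian variables. The series
\[
 p=\operatorname{Re}\sum_n(g_n+\mathrm ig_n')\int_\calR\psi_n\sqrt f\,p_{\rho,h}\dd\rho
\]
converges in $X$ in mean square. Outside a null subset of $Q$, the field $v_p$ is centered Gaussian with covariance
\[
 \Gamma_h(z,z')=\operatorname{Re}\int_\calR v_{\rho,h}(z)\overline{v_{\rho,h}(z')}f(\rho)\dd\rho .
\]
Put $\Xi_h(z)=\sigma(z)v_p(z)/\sqrt{\Gamma_h(z,z)}$, using an auxiliary standard Gaussian variable where the denominator vanishes, and let $\zeta=[\Xi_h]$.

By \eqref{eq:approxid} and \eqref{eq:beam}, $\Gamma_h(z,z)\to Rf$ in $L^1(Q')$. Hence
\[
 \EE\|\sigma v_p-\sqrt{Rf}\,\zeta\|_{L^2(Q')}^2\le TN^{-2}+o(1).
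\]
Also $\EE\langle p,x\rangle^2=\int|\langle p_{\rho,h},x\rangle|^2f\dd\rho\to0$. Thus (i) holds with probability at least $3/4-o(1)$. We show that (ii) and (iii) hold with probability tending to one along a sequence $h\to0$.

Let $\lambda_z$ be the conditional law of $\rho$ under $f\dd t\dd\rho$, given $\pi(t,\rho)=z$. Apply \eqref{eq:approxid} to $\chi f$, for $\chi$ in a countable dense subset of $C(\overline\calR)$. Along a sequence $h\to0$ we obtain the weak convergence
\begin{equation}\label{eq:skies}
 \Gamma_h(z,z)^{-1}|v_{\rho,h}(z)|^2f(\rho)\dd\rho\rightharpoonup\lambda_z
\end{equation}
for all $z$ in a set $Q_0$ of full measure in $\{Rf>0\}$. By Definition~\ref{def:nonimaging}, we may assume that $\lambda_z$ and $\lambda_{z'}$ are mutually singular for \emph{all} distinct $z,z'\in Q_0$. For such a pair, choose a continuous $0\le\chi\le1$ for which $\int\chi\dd\lambda_z$ and $\int(1-\chi)\dd\lambda_{z'}$ are small. Splitting the integral $\Gamma_h(z,z')$ with $\chi$, and using the Cauchy--Schwarz inequality and \eqref{eq:skies}, we find $\EE[\Xi_h(z)\Xi_h(z')]\to0$. Consequently, the values of $\zeta$ at any finite set of distinct points of $Q_0$ converge in law to independent variables with law $\pr$.

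By dominated convergence, $\int(\one_{\{\zeta=a\}}-\pr(a))\varphi\to0$ in mean square for every $\varphi\in L^1(Q_0)$. This gives (ii). With $\varphi=\one_{Q'}Rf$, it also gives $\|\sqrt{Rf}\,\zeta\|_{L^2(Q')}^2\to|I|\,\EE[g]^2$ in probability. Together with (i), this yields
\[
 \|p\|\ge|I|^{-1/2}\|v_p\|_{L^2(Q')}\ge1-4/N-o(1)\ge1/2 .
\]

For (iii), write $R_i(W\one_Ef)(z)=R_i(\one_Ef)(z)\int W\dd\nu_z$, where $\nu_z$ is the conditional law on the chains with $z_i(y)=z$. Since $R_jf=0$ a.e.\ outside $Q_0$, for almost every relevant $z$ all points of $\nu_z$-almost every chain lie in $Q_0$. For $\nu_z\otimes\nu_z$-almost every $(y,y')$, the $2(m-1)$ points $z_j(y),z_j(y')$, $j\ne i$, are distinct. Indeed, different indices belong to different slabs, and $z_j(y')=z_j(y)$ forces the ray of $y'$ through both $z$ and $z_j(y)$, which has probability zero by Definition~\ref{def:nonimaging}. Thus $\EE[W(y)W(y')]\to0$ for almost all $(y,y')$. Dominated convergence gives $\EE(\int W\dd\nu_z)^2\to0$, and then $\EE\|R_i(W\one_Ef)\|_1\to0$.
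\end{proof}

The last ingredient is a stopped walk whose steps shrink as the other walks in its chain stop. Give a word $w=a_1\cdots a_n\in\mathbb A^n$ the probability $\pr(w)=\prod_l\pr(a_l)$. For fixed $m$, define recursively $S(\emptyset)=0$ and
\begin{equation}\label{eq:walk}
 \kappa_n=\sum_{w\in\mathbb A^n,\ S(w)\ge0}\pr(w),\qquad
 S(wa)=S(w)+\kappa_n^{(m-1)/2}\,a\,\one_{\{S(w)\ge0\}}\quad(w\in\mathbb A^n).
\end{equation}
A word is \emph{alive} if $S(w)\ge0$. All its initial segments are then alive too.

\begin{lem}\label{lem:walk}
We have $S\ge-\log N$, and $D_n:=\sum_{l=0}^{n-1}\kappa_l^m\ge n^{1/(m+1)}/32$ for $n\ge1$.
\end{lem}
\begin{proof}
The first claim holds because the walk stops at its first negative value. Let $S_n$ be the value of $S$ on a random word of length $n$. This is a martingale with mean zero, and $\EE S_n^2=D_n\EE[g]^2\le2D_n$. Therefore
\[
 \tfrac14\le\EE[g]^-\le\EE S_n^-=\EE S_n^+\le\sqrt{2\kappa_nD_n}.
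\]
Since $\kappa_n$ is nonincreasing, $D_n\ge n\kappa_n^m\ge n(32D_n)^{-m}$.
\end{proof}

\begin{thm}\label{thm:main}
Let $d\ge2$ and let $\Omega$ be non-imaging up to time $T$. For every measurable $\sigma:Q\to\{-1,1\}$ there are $p_N\in X$ with
\[
 \|p_N\|=1,\qquad p_N\rightharpoonup0,\qquad\|(\sigma v_{p_N})^-\|_{L^2(Q)}\to0\qquad\text{as }N\to\infty.
\]
In particular, if $\Omega$ is non-imaging up to every time, then the properties in Proposition~\ref{prop:equiv} fail for every control region and every one-sided constraint.
\end{thm}
\begin{proof}
Fix $N$, and let $\varepsilon>0$ be small in terms of $N$. We write $\approx$ for equality up to $O(\varepsilon)$, in $L^1(Q)$ in the case of functions. The implied constants depend only on $N$, $\mathbb A$, $\bar m$ and $T$.

\emph{Step 1: Construction.} We define densities $f_k$, sets $G_k\subset\calY$, data $p^k$ and functions $\zeta_k$ for $k=1,\dots,N$. Start with any density $f_1$ and with $G_1=\calY$. Let $\zeta_{[c,k)}(z)$ denote the word $\zeta_c(z)\cdots\zeta_{k-1}(z)$, and set
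\[
 \alpha_c=\sqrt{R(\one_{G_c}f_c)},\qquad
 \calY_{c,k}=\{y\in G_c:\zeta_{[c,k)}(z_j(y))\text{ is alive for all }j\}\quad(c\le k).
\]
Thus $G_c$ consists of the chains that restart at step $c$, and $\calY_{c,k}$ of those among them that are still running at step $k$. Let $\calE_k$ be the finite algebra generated by the components of $\calY$ and the functions $\zeta_l\circ z_j$, $l\le k$.

Given $f_k$, choose $p^k$ and $\zeta_k$ by Lemma~\ref{lem:gauss}. As test sets take the members of $\calE_{k-1}$ that lie in one component. As test vectors take $p^1,\dots,p^{k-1}$ and the first $N$ vectors of a fixed orthonormal basis of $X$. Then put
\[
 G_{k+1}=\calY\setminus\bigcup_{c\le k}\calY_{c,k+1}\in\calE_k,
\]
and obtain $f_{k+1}$ from Lemma~\ref{lem:compress}, applied to $f_k$, $G_{k+1}$ and $\calE_k$. Since $\|\alpha_{k+1}\|_2^2\le T$ while $\|\alpha_{k+1}\|_1$ can be made arbitrarily small, we can choose the tolerance in that lemma below $\varepsilon$ and so small that
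\begin{equation}\label{eq:disjoint}
 \int_Q\alpha_c\alpha_{k+1}<\varepsilon\qquad\text{for all }c\le k.
\end{equation}
For each $k$, the sets $\calY_{c,k}$, $c\le k$, partition $\calY$.

\emph{Step 2: Distribution of the energy.} Fix a component of $\calY$ and an index $i$, and let $Q_i$ be the corresponding slab. Put $b_c=\int_{Q_i}\alpha_c^2$. For alive words $w_1,\dots,w_m$ of length $k-c$, let $E$ be the set of all $y\in G_c$ in this component with $\zeta_{[c,k)}(z_j(y))=w_j$ for every $j$. We claim that
\begin{equation}\label{eq:invariant}
 R_i(\one_Ef_k)\approx\one_{Q_i}\alpha_c^2\,\one_{\{\zeta_{[c,k)}=w_i\}}\prod_{j\ne i}\pr(w_j),\qquad
 \|R_i(\one_Ef_k)\|_1\approx b_c\prod_j\pr(w_j).
\end{equation}
For $k=c$ this is the definition of $\alpha_c$. Let $E'$ be the set that belongs to alive words $w_ja_j$ at step $k+1$. It is disjoint from $G_{k+1}$. Hence Lemma~\ref{lem:compress} and Lemma~\ref{lem:gauss}(iii) give
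\[
 R_i(\one_{E'}f_{k+1})\approx R_i(\one_{E'}f_k)\approx\one_{\{\zeta_k=a_i\}}R_i(\one_Ef_k)\prod_{j\ne i}\pr(a_j).
\]
This proves the first relation by induction. The second follows by integration and Lemma~\ref{lem:gauss}(ii).

\emph{Step 3: Restarts are rare.} Sum the second relation in \eqref{eq:invariant} over all alive words and all $c\le k$. This gives $\sum_{c\le k}b_c\kappa_{k-c}^m\le T+O(\varepsilon)\le2T$. Summing over $k$, we obtain $\sum_cb_cD_{N-c+1}\le2NT$. We use Lemma~\ref{lem:walk} when $N-c+1\ge\sqrt N$, and $b_c\le T$ otherwise. Then
\[
 \sum_{c=1}^Nb_c\le T\sqrt N+64\,TN^{1-1/(2m+2)}.
\]
Adding over the $\bar m$ slabs and using \eqref{eq:disjoint}, we find for small $\varepsilon$ that
\begin{equation}\label{eq:rare}
 \Big\|\sum_{c=1}^N\alpha_c\Big\|_2\le CN^{1/2-\delta},\qquad\delta=\frac1{4\bar m+4},
\end{equation}
where $C$ depends only on $\bar m$ and $T$.

\emph{Step 4: Conclusion.} Summing the first relation in \eqref{eq:invariant} gives
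\[
 Rf_k\approx\sum_{c\le k}\alpha_c^2\,\kappa_{k-c}^{m-1}\,\one_{\{\zeta_{[c,k)}\text{ alive}\}}.
\]
By \eqref{eq:disjoint} and the inequality $|a-b|^2\le|a^2-b^2|$ for $a,b\ge0$, we may take square roots term by term, with an error $O(\sqrt\varepsilon)$ in $L^2(Q)$. The recursion \eqref{eq:walk} then yields
\[
 \sum_{k=1}^N\sqrt{Rf_k}\,\zeta_k=\sum_{c=1}^N\alpha_c\,S(\zeta_{[c,N+1)})+O(\sqrt\varepsilon)\qquad\text{in }L^2(Q).
\]
The sum on the right is at least $-\log N\sum_c\alpha_c$. Let $p=\sum_kp^k$. For small $\varepsilon$, Lemma~\ref{lem:gauss}(i) and \eqref{eq:rare} show that
\[
 \|(\sigma v_p)^-\|_{L^2(Q')}\le2\sqrt T+1+CN^{1/2-\delta}\log N,\qquad\|p\|^2\ge N/4-O(\varepsilon)\ge N/5.
\]
Finally, $\|v_p\|_{L^2(Q\setminus Q')}^2\le(T/N)\|p\|^2$. Hence $p_N=p/\|p\|$ satisfies $\|(\sigma v_{p_N})^-\|_{L^2(Q)}\to0$. For small $\varepsilon$, its first $N$ coordinates in the fixed basis are at most $1/N$ in modulus, so $p_N\rightharpoonup0$.

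For the last assertion, extend the sign function of the constraint to $\Omega$ and regard it as constant in time. Then $\calO_T(p_N)\to0$, and $T$ is arbitrary.
\end{proof}

\subsection{Refocusing and the non-imaging property}
\noindent Perfect imaging is very rigid. The arguments below adapt Maxwell's theorem on absolute optical instruments \cite[Sec.~4.2]{BW} to sets of rays of positive measure. We still assume $d\ge2$. A smooth map is called \emph{flat} at a point if all its derivatives of positive order vanish there. It is flat at every density point of each of its level sets.

\begin{lem}\label{lem:imaging}
Suppose that a nonempty open set $\calR$ of rays, regular on $[0,T]$, fails to be non-imaging. Then there are a connected open set $O\subset S\Omega$, a smooth function $\tau:O\to(0,T)$ and a set $E\subset O$ of positive measure such that, for $(q,\theta)\in E$:
\begin{itemize}
\item[(i)] up to orientation, $\gamma_{q,\theta}|_{[0,\tau(q,\theta)]}$ is a segment of a ray of $\calR$, with endpoints in $\Omega$;
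\item[(ii)] the map $\theta'\mapsto\gamma_{q,\theta'}(\tau(q,\theta))$ is flat at $\theta$, and $\partial_\theta\tau(q,\theta)=0$.
\end{itemize}
If $\Omega$ is a closed real-analytic manifold, then $\tau$ is analytic.
\end{lem}
\begin{proof}
Consider the triples $(q,\theta,\tau)$ that describe a segment as in (i) and for which $\theta'\mapsto\gamma_{q,\theta'}(\tau)$ is flat at $\theta$. They form a countable union of compact sets. If their projection to $S\Omega$ were null, then $\calR$ would be non-imaging, by Fubini's theorem and the Lebesgue density theorem.

At each such triple, the nontrivial Jacobi field $\partial_{\theta_1}\gamma_{q,\theta}$ vanishes at time $\tau$. One of its components therefore has a simple zero there. By the implicit function theorem, all nearby triples lie on the graph of a smooth function $\tau(q,\theta)$, which is analytic in the analytic case. Implicit differentiation and flatness give $\partial_\theta\tau=0$ at these triples. Countably many such graphs cover all triples, and one of them yields $E$.
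\end{proof}

A \emph{locally longest chord} of a Euclidean domain is an open segment in $\Omega$ whose endpoints are smooth boundary points and locally maximize the distance between pairs of boundary points.

\begin{prop}\label{prop:chord}
A Euclidean domain with a locally longest chord is non-imaging up to every time.
\end{prop}
\begin{proof}
The chord is normal to the boundary at both ends. Given $T$, choose a ray bouncing along it that is regular on $[0,T]$. Suppose that no neighborhood of this ray is non-imaging, and apply Lemma~\ref{lem:imaging} to a small one. Let $\Phi(q,\theta)$ and $\Theta(q,\theta)$ be the position and direction of $\gamma_{q,\theta}$ at time $\tau(q,\theta)$. The first variation of length gives
\begin{equation}\label{eq:variation}
 C\Theta=\theta+b,\qquad C=(\partial_q\Phi)^\top,\quad b=\nabla_q\tau .
\end{equation}
Both $\partial_\theta\tau$ and $\partial_\theta\Phi$ vanish on $E$. At a density point $(q_0,\theta_0)\in E$, the Taylor series of $\tau$ and $\Phi$ therefore involve only $q-q_0$. By \eqref{eq:variation}, the range of $C$ at this point contains the first and second derivatives of a parametrization of the unit sphere. So $C$ is invertible, and $|C^{-1}(\theta+b)|^2-1=0$ as a formal power series.

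Each coefficient of this series with respect to $q-q_0$ is a polynomial in $\theta$. It vanishes to infinite order at $\theta_0$ on the unit sphere, hence on the whole sphere. Separating odd and even parts in $\theta$ shows that $b=0$ and $CC^\top=\mathrm{Id}$ as formal series. Thus $\langle\partial_i\partial_k\Phi,\partial_j\Phi\rangle$ is symmetric in $(i,k)$ and antisymmetric in $(i,j)$, so it vanishes. We conclude that $\partial_q\Theta(q_0,\theta_0)=0$.

In other words, along this segment every Jacobi field with zero initial derivative has zero final derivative. The segment contains a reflection, because straight rays do not refocus. Now shrink the neighborhood. There are only finitely many blocks of consecutive reflections in $[0,T]$, so some block of $k\ge1$ reflections of the bouncing ray has the same property.

Let $\ell$ be the length of the chord, and let $\Lambda_n$ be the second fundamental form at the $n$th reflection point, with the sign that is positive for balls. Local maximality gives
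\begin{equation}\label{eq:maximal}
 |y-y'|^2\le\ell\langle\Lambda_ny,y\rangle+\ell\langle\Lambda_{n+1}y',y'\rangle\qquad\text{for }y,y'\in\R^{d-1}.
\end{equation}
The transversal displacements $y_n$ of a Jacobi field at the reflection points obey the linearized reflection law $2y_n-y_{n-1}-y_{n+1}=2\ell\Lambda_ny_n$, $1\le n\le k$. Start with $y_0=y_1\ne0$. The property just obtained says that $y_{k+1}=y_k$. Summation by parts and \eqref{eq:maximal} give
\[
 \sum_{n=1}^{k-1}|y_{n+1}-y_n|^2=2\ell\sum_{n=1}^k\langle\Lambda_ny_n,y_n\rangle\ge\sum_{n=1}^{k-1}|y_{n+1}-y_n|^2+|y_1|^2+|y_k|^2,
\]
a contradiction.
\end{proof}

On a closed manifold, we call $\tau>0$ a \emph{refocusing time} if, for every $q\in\Omega$, the point $\Phi(q)=\exp_q(\tau\theta)$ does not depend on the unit vector $\theta$.

\begin{prop}\label{prop:analytic}
Let $\Omega$ be a closed real-analytic Riemannian manifold. If it has no refocusing time smaller than $T$, then it is non-imaging up to time $T$. If $\tau$ is a refocusing time, then $\Phi$ is an isometric involution and the geodesic flow at time $\tau$ equals $\mathrm d\Phi$. In particular, the flow is then periodic.
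\end{prop}
\begin{proof}
Suppose first that $\exp_q(\tau(q)\theta)=\Phi(q)$ for all $\theta$ and all $q$ in an open set, with a smooth function $\tau$. The arrival direction $\Theta$ depends injectively and continuously on $\theta$. By invariance of domain, it runs through the whole unit sphere. By \eqref{eq:variation}, the linear map $(\mathrm d\Phi)^\top$ sends the unit sphere onto the unit sphere centered at $\nabla\tau$. Hence $\nabla\tau=0$, the map $\mathrm d\Phi$ is an isometry, and $\Theta=\mathrm d\Phi\,\theta$. For a refocusing time, reversing geodesics also gives $\Phi^2=\mathrm{id}$. This proves the assertions on refocusing times.

Now suppose that $S\Omega$ fails to be non-imaging. By analyticity, the flatness in Lemma~\ref{lem:imaging} extends from $E$ to all of $O$, and then $\theta'\mapsto\exp_q(\tau(q,\theta)\theta')$ is constant. We are thus in the situation above, with $\tau(q)<T$, and $\tau$ is locally constant. For such a constant value, $\partial_\theta\exp_q(\tau\theta)$ vanishes on an open subset of the connected manifold $S\Omega$, hence everywhere. So $\tau$ is a refocusing time.
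\end{proof}

\section{Examples}\label{sec:ex}
\noindent We apply the preceding results in three settings. By Proposition~\ref{prop:equiv}, each statement on exponential stability is also a statement on null controllability with one-sided controls.

\subsection{A vibrating string}
\noindent The assumption $d\ge2$ cannot be omitted from the negative results.

\begin{prop}
Let $\Omega=(0,\ell)$ with Dirichlet boundary conditions. The closed loop is exponentially stable for every $\Omega_c$ of positive measure and every $\sigma$.
\end{prop}
\begin{proof}
By d'Alembert's formula, $v_p(t,q)=\phi(t+q)-\phi(t-q)$, where $\phi$ is $2\ell$-periodic with mean zero and $\|\phi\|_{L^2(0,2\ell)}$ is proportional to $\|p\|$. By symmetry, we may assume that $\sigma=1$ on a set $H\subset\Omega_c$ of positive measure. Averaging over $q\in H$ gives
\[
 \frac1{|H|}\int_Hv_p(t-q,q)\dd q=\phi-\mathcal K_-\phi,\qquad
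 \frac1{|H|}\int_Hv_p(t+q,q)\dd q=\mathcal K_+\phi-\phi,
\]
where the operators $\mathcal K_\pm\phi(t)=|H|^{-1}\int_H\phi(t\pm2q)\dd q$ are compact. Jensen's inequality yields $\|\phi^\pm\|_2\le C\calO_{2\ell}(p)+\|\mathcal K_\pm\phi\|_2$. Now apply Lemma~\ref{lem:compact} and Proposition~\ref{prop:equiv}.
\end{proof}

\subsection{Convex domains and the dogbone}
\noindent In the following domains, no placement of one-sided actuators is sufficient.

\begin{cor}\label{cor:euclid}
Let $d\ge2$, and let $\Omega\subset\R^d$ be a convex polytope or a bounded domain with a locally longest chord. For every $\Omega_c$ and $\sigma$, the closed loop fails to be exponentially stable. For each rate $r(t)\to0$, only a meagre set of initial states can be made to satisfy $\|x(t)\|=O(r(t))$ by admissible controls in $L^2(0,\infty;U)$.
\end{cor}
\begin{proof}
In a convex polytope, almost every ray is regular, and unfolding shows that two points of $Q$ are joined by at most countably many regular rays. So $\Omega$ is non-imaging up to every time. In the other case this is Proposition~\ref{prop:chord}. Theorem~\ref{thm:main} and Proposition~\ref{prop:equiv} complete the proof.
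\end{proof}

A diameter of a smooth convex domain is a longest chord, and so is the long axis of the dogbone in \cite[Sec.~4.3]{PGS}. For smooth convex domains, Corollary~\ref{cor:euclid} shows that the controllability to rest proved in \cite{PZ} for regular states does not extend to all states of finite energy. We do not know whether every smooth Euclidean domain is non-imaging up to every time.

\subsection{Closed manifolds}
\noindent Suppose that the geodesic flow of a closed real-analytic manifold is periodic. The refocusing times then form a nonempty closed set that is bounded away from zero. Let $\tau_0$ be the smallest one. For a refocusing time $\tau$, let $\nu(\tau)$ be the number of conjugate points of $\gamma(0)$ along a geodesic $\gamma$ in $(0,\tau]$, counted with multiplicity. This number is the same for all geodesics.

We use the standard description of the wave group \cite[Secs.~1 and 3]{DG}, see also \cite{Wei}. The operator $e^{\mathrm i\tau\sqrt L}$ is a Fourier integral operator of order zero associated with the geodesic flow. Since $\sqrt L$ has zero subprincipal symbol, its principal symbol is the Maslov factor. At a refocusing time the flow is $\mathrm d\Phi$, and so
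\begin{equation}\label{eq:maslov}
 e^{\mathrm i\tau\sqrt L}-\mathrm i^{\nu(\tau)}\Phi^*\quad\text{is compact on }L^2(\Omega),\qquad\text{where }\Phi^*w=w\circ\Phi.
\end{equation}

\begin{thm}\label{thm:closed}
Let $\Omega$ be a closed connected real-analytic Riemannian manifold of dimension $d\ge2$, and let $L=1-\Delta$.
\begin{itemize}
\item[(i)] If the closed loop is exponentially stable for some $\Omega_c$ and $\sigma$, then the geodesic flow is periodic.
\item[(ii)] Let $d=2$, with arbitrary $\Omega_c$ and $\sigma$. The closed loop is exponentially stable if and only if the geodesic flow is periodic and \eqref{eq:sys} is exactly observable.
\item[(iii)] Let $\Omega_c=\Omega$ and $\sigma=1$. The closed loop is exponentially stable if and only if the geodesic flow is periodic and $\nu(\tau_0)\not\equiv0\pmod4$.
\end{itemize}
\end{thm}
\begin{proof}
Part (i) follows from Proposition~\ref{prop:analytic} and Theorem~\ref{thm:main}.

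In (ii), necessity follows from (i), since one-sided observability implies exact observability. Conversely, a surface with periodic geodesic flow is a sphere or a projective plane. On such a sphere, all geodesics are simple and have the same length $\ell$ \cite{GG}, and $\nu(\ell)=2$ \cite[Ch.~7]{Bes}. By \eqref{eq:maslov}, applied on the double cover if necessary, $\mathcal K=e^{\ell A}+\mathrm{Id}$ is compact. Since $v_p(t+\ell)=-v_p(t)+v_{\mathcal Kp}(t)$, we obtain
\[
 \|(\sigma v_p)^+\|_{L^2((0,T)\times\Omega_c)}\le\calO_{T+\ell}(p)+\sqrt T\,\|\mathcal Kp\|.
\]
Exact observability, Lemma~\ref{lem:compact} and Proposition~\ref{prop:equiv} give exponential stability.

In (iii) we may assume, by (i), that the flow is periodic. The system is exactly observable because $\Omega_c=\Omega$. If $\nu(\tau_0)$ is odd, then $e^{2\tau_0A}+\mathrm{Id}$ is compact. If $\nu(\tau_0)\equiv2\pmod 4$, then $e^{\tau_0A}+\Phi^*$ is compact. As $\Phi^*$ preserves signs and norms, the preceding argument applies in both cases.

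If $\nu(\tau_0)\equiv0\pmod4$, then $e^{\tau_0A}-\Phi^*$ is compact. By Proposition~\ref{prop:analytic}, $\Omega$ is non-imaging up to time $\tau_0$. Take $p_N$ from Theorem~\ref{thm:main} with $T=\tau_0$ and $\sigma=1$. Since $p_N\rightharpoonup0$, for each fixed $k$ we have
\[
 \sup_t\|v_{p_N}(t+k\tau_0)-v_{p_N}(t)\circ\Phi^k\|_{L^2(\Omega)}\to0.
\]
Hence $\calO_{k\tau_0}(p_N)\to0$ for every $k$, and one-sided observability fails.
\end{proof}

On the unit sphere $S^d$ we have $\tau_0=\pi$ and $\nu(\tau_0)=d-1$, which gives the last example.

\begin{cor}
On the round sphere $S^d$, $d\ge2$, the equation $w_{tt}-\Delta w+w=\max(-w_t,0)$ is exponentially stable in $H^1\times L^2$ if and only if $d\not\equiv1\pmod4$.
\end{cor}

\end{document}
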